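\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Feedback Stabilization of a Tank-Liquid System with Robustness to Contact Angle Dynamics and Hysteresis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We stabilize a tank carrying a liquid governed by the 1-D viscous Saint-Venant equations with surface tension and with a friction force of at most cubic growth. Each wall has its own advancing and receding contact angle in $(0,\pi)$, and the contact points may obey any law that satisfies one dissipation inequality. The feedback law uses only the position and velocity of the tank and the total momentum of the liquid. Under an explicit condition on the gains, every classical solution that starts below an energy barrier is spill-free and converges exponentially to the target position and to a meniscus, which may depend on the history of the motion. The liquid converges in $W^{1,1}\times L^2$, and in $H^1\times L^2$ if the contact angles stay away from $0$ and $\pi$. For constant angles and for rate-independent hysteresis, every state below the barrier also gives rise to a global weak solution with these properties. Uniqueness is not addressed.
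\end{abstract}

\section{Introduction}

The Saint-Venant equations are the standard model for a shallow liquid in a moving container. Control of the inviscid tank goes back to \cite{Coron,PR,PH}. For the nonlinear viscous model, Karafyllis and Krstic \cite{KK} obtained spill-free exponential stabilization by means of a Control Lyapunov Functional (CLF). With Vokos they then treated output feedback \cite{KVKo}, wall friction \cite{KVKf} and surface tension \cite{KVK}.

The last of these papers is the closest to the present one. Its Theorem 1 gives exponential decay in $H^1\times L^2$ for classical solutions that start in a certain bounded set, when friction is absent and both contact angles equal $\pi/2$ at all times. It leaves open dynamic contact angles and the existence of closed-loop solutions. The later works \cite{KKr,KKl} obtain well-posedness, and combine friction with surface tension, for the linearization about the flat level. For the linearized viscous equations see also \cite{HL}.

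A real liquid seldom meets a wall at a right angle. The angle depends on the speed of the contact point, and that point stays pinned while the angle lies between a receding and an advancing value \cite{Dussan}. This hysteresis has been analyzed for quasistatic drops \cite{AD,FKP} and appears in reduced-order sloshing models \cite{Cassoni}. Without hysteresis, stability near equilibrium is known for Navier--Stokes flow in a fixed vessel \cite{GT,GTY} and for shallow-water droplets \cite{LLP}. Global weak solutions of a related film model with linearized curvature are constructed in \cite{KLN}. We know of no stabilization theorem for the nonlinear viscous tank with an angle other than $\pi/2$.

This paper extends the main theorem of \cite{KVK} in three ways.
\begin{enumerate}
\item The contact angles may be unequal, dynamic and hysteretic, subject to the dissipation inequality (W) below. The controller does not know the contact law. The norm of \cite{KVK} is retained if the angles stay away from $0$ and $\pi$. Otherwise the $H^1$ part of the estimate carries a weight at the walls (Theorem \ref{T1}).
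\item The initial state is restricted only through its mechanical energy. The resulting region is unbounded in $H^1\times L^2$, and the decay constants are uniform on it. With suitable gains, all initial states admitted in \cite{KVK} are covered as well (Theorem \ref{T3}).
\item For constant angles and for rate-independent hysteresis, a stabilized global weak solution exists for every initial state below the energy barrier (Theorem \ref{T2}).
\end{enumerate}
Our feedback law is that of \cite{KVKf,KVK} with the level measurement removed. The removal matters, because that measurement leaves a permanent position error when the two angles differ.

The argument of \cite{KVK} rests on the Bresch--Desjardins entropy \cite{BD}, whose balance contains the uncontrolled curvature at the walls unless the angles equal $\pi/2$. We truncate the entropy so that these terms vanish. To handle hysteresis, we measure the state against a reference meniscus that follows the contact angles through a slow filter. Several tools are borrowed. The tank part of the CLF comes from \cite{KK}. Nonlinear functions of the velocity and of the effective velocity are used in \cite{MV,Haspot}. The cross term $I$ below is of a type familiar in compressible flow, see e.g.\ \cite{SZ}. The limit meniscus is found by the argument used for Fej\'er monotone sequences \cite{BB}.

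Section 2 sets up the model. Section 3 introduces the functionals and states the results, which are proved in Section 4. Section 5 lists what remains open.

\subsection*{Notation}
\begin{itemize}
\item[$*$] Integrals without limits and function spaces refer to $(0,L)$. The $L^p$ norm is $\|\cdot\|_p$, and $u[t]=u(t,\cdot)$. We write $\R_+=[0,\infty)$.
\item[$*$] $H^1_m=\{h\in H^1:\int h=m\}$, $\mathcal Z=H^2\cap H^1_0$, and $b(u)=(u(0),u(L))\in\R^2$.
\item[$*$] $s(p)=p/\sqrt{1+p^2}$ and $\langle p\rangle=\min(p^2,|p|)$. Note that $s'(p)=(1+p^2)^{-3/2}$ and $\langle p_1+p_2\rangle\le4\langle p_1\rangle+4\langle p_2\rangle$.
\end{itemize}

\section{The Control Problem}

Let $\xi$ be the position error of the tank, $w$ its velocity and $-f$ its acceleration, which is the input. Let $h>0$ be the liquid level and $v$ the liquid velocity relative to the tank. The model is \cite{KVK,KKr}
\begin{gather}
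\dot\xi=w,\qquad \dot w=-f,\qquad h_t+(hv)_x=0,\label{mass}\\
(hv)_t+\Big(hv^2+\frac g2h^2\Big)_x-\sigma h\,s(h_x)_{xx}=\mu(hv_x)_x-\kappa(h,v)v+hf,\label{mom}\\
v(t,0)=v(t,L)=0,\qquad \int h[t]=m,\label{bc}
\end{gather}
with constants $g,\mu,\sigma,m>0$. The friction coefficient is continuous and satisfies $0\le\kappa(h,v)\le\kappa_0(h)(1+v^2)$ for some $\kappa_0\in C^0((0,\infty))$.

Classical solutions are understood as in \cite{KVK}: $\xi\in C^2(\R_+)$, $w\in C^1(\R_+)$,
\begin{gather*}
h\in C^1(\R_+\times[0,L])\cap C^3((0,\infty)\times(0,L)),\\
v\in C^0(\R_+\times[0,L])\cap C^1((0,\infty)\times[0,L]),
\end{gather*}
and $v[t]\in C^2((0,L))$ for $t>0$.

The cosines of the two contact angles form the vector
\begin{equation}\label{cos}
c(t)=\big(-s(h_x(t,0)),\,s(h_x(t,L))\big).
\end{equation}
Wall $i\in\{1,2\}$ has receding and advancing angles $0<\vartheta_i^R\le\vartheta_i^A<\pi$. Put $\Gamma_i=[\cos\vartheta_i^A,\cos\vartheta_i^R]$ and $\Gamma=\Gamma_1\times\Gamma_2$, and let $\hat c$ be the point of $\Gamma$ nearest to $c$. Our assumption on the contact law is that, for a constant $\beta>0$,
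\begin{equation}\tag{W}
(\gamma-c(t))\cdot b(h_t[t])\ge\beta\,\dist(c(t),\Gamma)^2\quad\text{for all }\gamma\in\Gamma,\ t>0.
\end{equation}
It holds if each wall obeys one of the following laws.
\begin{itemize}
\item[(L1)] \emph{Constant angle:} $\Gamma_i$ is a point and $c_i(t)\in\Gamma_i$.
\item[(L2)] \emph{Rate-independent hysteresis:} $c_i(t)\in\Gamma_i$, and the level at the wall rises only at the angle $\vartheta_i^A$ and falls only at the angle $\vartheta_i^R$.
\item[(L3)] \emph{Dynamic angle, with or without hysteresis:} $b_i(h_t)=0$ when $c_i\in\Gamma_i$, and $(\hat c_i-c_i)\,b_i(h_t)\ge\beta(\hat c_i-c_i)^2$ otherwise. This includes speeds that are linear in the excess of the cosine, of the angle, or of the cube of the angle.
\end{itemize}
The case of \cite{KVK} is (L1) with $\Gamma=\{0\}$ and $\kappa=0$. We call the angles \emph{confined} if, for a constant $P$,
\begin{equation}\tag{C}
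|h_x(t,0)|\le P,\quad |h_x(t,L)|\le P\quad\text{for all }t>0.
\end{equation}
This is automatic for (L1) and (L2).

The objective is to bring the tank to $\xi=0$ and the liquid to rest while keeping $0<h<H_{\max}$, where $H_{\max}$ is the height of the walls.

\section{The feedback law}

Fix a lower level $a\in(0,H_{\max})$ and gains $\omega,k,q>0$. We use the feedback law
\begin{equation}\label{fb}
f=-\omega\big(\mathcal M-q(w+k\xi)\big),\qquad \mathcal M=\int hv,
\end{equation}
under the condition
\begin{equation}\label{gain}
k<q\,\frac{12\mu a^2\omega}{12\mu a^2+\omega m^3}.
\end{equation}

\subsection{The Control Lyapunov Functional (CLF)}

The rest profiles of the liquid are the following menisci.

\begin{lemma}\label{L1}
For each $\gamma\in(-1,1)^2$ there is a unique smooth $h^\gamma\in H^1_m$ such that $gh^\gamma-\sigma s(h^\gamma_x)_x$ is constant and $(-s(h^\gamma_x(0)),s(h^\gamma_x(L)))=\gamma$. It satisfies $|s(h^\gamma_x)|\le\max_i|\gamma_i|$ and
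\begin{equation}\label{eq}
\int\big(gh^\gamma\chi+\sigma s(h_x^\gamma)\chi_x\big)=\sigma\gamma\cdot b(\chi)\quad\text{for all }\chi\in H^1\text{ with }\int\chi=0.
\end{equation}
The map $\gamma\mapsto h^\gamma\in C^2([0,L])$ is smooth, and the matrix $A(\gamma)$ with entries $A_{ij}=b_j(\partial h^\gamma/\partial\gamma_i)$ is symmetric and positive definite. The difference $h^\gamma(L)-h^\gamma(0)$ is strictly decreasing in $\gamma_1$, strictly increasing in $\gamma_2$, and zero when $\gamma_1=\gamma_2$.
\end{lemma}

Let $S$ be the set of all $\Phi=(\xi,w,h,v)\in\R^2\times H^1_m\times L^2$ with $\min h>0$. We use the norm
\[
\|\Phi\|_X=\big(\xi^2+w^2+\|h\|_2^2+\|h_x\|_2^2+\|v\|_2^2\big)^{1/2}
\]
and write $\Phi^\gamma=(0,0,h^\gamma,0)$, $\eta=h-h^\gamma$ and $z=w+k\xi$. Define
\begin{gather*}
\mathcal P_\gamma(h)=\int\Big(\frac g2h^2+\sigma\sqrt{1+h_x^2}\Big)-\sigma\gamma\cdot b(h),\qquad
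\Pi_\gamma(h)=\mathcal P_\gamma(h)-\mathcal P_\gamma(h^\gamma),\\
E_\gamma=\frac12\int hv^2+\Pi_\gamma(h),\qquad V_\gamma=E_\gamma+\frac{qk^2}2\xi^2+\frac q2z^2,
\end{gather*}
and $\Pi_*=\min_{\gamma\in\Gamma}\Pi_\gamma$. The functional $E_\gamma$ is the mechanical energy of the liquid, wetting energy included, relative to the meniscus $h^\gamma$.

This energy grows only linearly in $h_x$, so a second functional is needed. Let $\Lambda=\max\{(1-\gamma_i^2)^{-1/2}:\gamma\in\Gamma,\ i=1,2\}$. By Lemma \ref{L1}, $\sqrt{1+(h^\gamma_x)^2}\le\Lambda$ for $\gamma\in\Gamma$. With $y(x)=\int_0^xh$, we treat two cases in parallel.
\begin{itemize}
\item \emph{General case:} $P=\Lambda$, $\rho=y^2(m-y)^2$ and $\rho_0=x^2(L-x)^2$.
\item \emph{Confined case:} (C) holds, where we may assume $P\ge\Lambda$, and $\rho=\rho_0=1$.
\end{itemize}
The truncated entropy is
\[
J=\frac12\int\rho h\psi^2,\qquad \psi=\sgn(\varphi)\max(|\varphi|-K,0),
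\]
where $\varphi=v+\mu h_x/h$ and $K=\mu(P+2)/a$. In both cases $\rho\psi$ vanishes at the walls as long as $h\ge a$.

\subsection{The state space}

For $\gamma\in\Gamma$ define the energy barrier and the states below it:
\begin{gather*}
R_\gamma(a)=\inf\{\Pi_\gamma(h):h\in H^1_m,\ \min h\le a\text{ or }\max h\ge H_{\max}\},\\
X_\gamma(a)=\{\Phi\in S:V_\gamma(\Phi)<R_\gamma(a)\}.
\end{gather*}
Every state in $X_\gamma(a)$ satisfies $a<h<H_{\max}$. Let
\[
d_\gamma=\min\big(\min h^\gamma-a,\ H_{\max}-\max h^\gamma\big).
\]

\begin{proposition}\label{P1}
If $\gamma\in\Gamma$ and $d_\gamma>0$, then
\[
R_\gamma(a)\ge\frac{\sigma d_\gamma^2}{2\Lambda^2(\Lambda L+d_\gamma)},
\]
and $X_\gamma(a)$ is a neighborhood of $\Phi^\gamma$ in $S$ that is unbounded for $\|\cdot\|_X$. If $\gamma=0$, then also $R_0(a)\ge\sigma(d_0-\sqrt{2\sigma/g})$.
\end{proposition}

The deviation from $\Phi^\gamma$ is measured by
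\[
N_\gamma(\Phi)^2=\xi^2+w^2+\|v\|_2^2+\|\eta\|_\infty^2+\int\big(\langle\eta_x\rangle+\rho_0\eta_x^2\big).
\]
We always have $\|\eta_x\|_1\le\sqrt L\,N_\gamma+N_\gamma^2$. In the confined case $N_\gamma(\Phi)$ is equivalent to $\|\Phi-\Phi^\gamma\|_X$.

\subsection{Stabilization results}

\begin{theorem}[Stabilization]\label{T1}
Assume \eqref{gain}. There are $M,\lambda>0$ with the following property. Let $\gamma\in\Gamma$, and let $\Phi$ be a classical solution of \eqref{mass}--\eqref{bc}, \eqref{fb} that satisfies {\rm(W)} and $\Phi(0)\in X_\gamma(a)$. Then $\Phi(t)\in X_\gamma(a)$ for all $t\ge0$, and there is $\gamma^\infty\in\Gamma$ such that
\begin{equation}\label{est1}
N_{\gamma^\infty}(\Phi(t))\le Me^{-\lambda t}N_\gamma(\Phi(0)),\qquad t\ge0.
\end{equation}
If {\rm(C)} holds as well, then, with $M,\lambda$ depending also on $P$,
\begin{equation}\label{est2}
\|\Phi(t)-\Phi^{\gamma^\infty}\|_X\le Me^{-\lambda t}\|\Phi(0)-\Phi^\gamma\|_X,\qquad t\ge0.
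\end{equation}
\end{theorem}

Given a set $\mathcal T\subseteq\R_+$ of full measure with $0\in\mathcal T$, we say that $\dot F\le G$ \emph{on} $\mathcal T$ if $F(t_2)\le F(t_1)+\int_{t_1}^{t_2}G\,dt$ for all $t_1<t_2$ in $\mathcal T$.

\begin{definition}\label{D1}
A weak solution consists of a map $\Phi:\R_+\to S$, weakly continuous in $\R^2\times H^1\times L^2$ and with $v\in L^2_{loc}(\R_+;H^1_0)$, and a measurable $c:\R_+\to[-1,1]^2$, such that the following hold with $f$ given by \eqref{fb}. Equations \eqref{mass} and, for every $\zeta\in\mathcal Z$, the equation
\begin{gather}
\frac d{dt}\int v\zeta=\int\big(gh\zeta_x+\sigma s(h_x)\zeta_{xx}\big)-\sigma c\cdot b(\zeta_x)+\mathcal R(\zeta),\label{weak}\\
\mathcal R(\zeta):=\int\Big(f-vv_x-\frac{\kappa v}h\Big)\zeta-\mu\int v_x\Big(\zeta_x-\frac{h_x}h\zeta\Big),\nonumber
\end{gather}
hold in the sense of distributions. Moreover, on one set $\mathcal T$ and for all $\gamma\in\Gamma$,
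\begin{equation}\label{en}
\dot E_\gamma\le-\mu\int hv_x^2-\int\kappa v^2+f\mathcal M-\sigma\beta\dist(c,\Gamma)^2.
\end{equation}
\end{definition}

For smooth functions, \eqref{weak} is equivalent to \eqref{mom} and \eqref{cos}, and \eqref{en} is then equivalent to (W); see \eqref{enid} below. The weak form of (L1) and (L2) is therefore the additional requirement $c(t)\in\Gamma$.

\begin{theorem}[Existence for (L1) and (L2)]\label{T2}
Assume \eqref{gain}. There are $M,\lambda>0$ such that for every $\gamma\in\Gamma$ and $\Phi_0\in X_\gamma(a)$ there is a weak solution with $\Phi(0)=\Phi_0$ and $c(t)\in\Gamma$ a.e., which stays in $X_\gamma(a)$ and satisfies \eqref{est2} for some $\gamma^\infty\in\Gamma$.
\end{theorem}

The barrier $R_\gamma(a)$ is due to surface tension. Viscosity provides further admissible initial states. To compare with \cite{KVK}, let $W=\frac12\int h\varphi^2+\Pi_0$. For $\delta>0$ let $R^\delta>0$ be the explicit constant called $R$ in Section 3.2 of that paper. Its Theorem 1 applies to the states with $\delta E_0+W+\frac{qk^2}2\xi^2+\frac q2z^2\le r_0$, where $r_0<R^\delta$.

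\begin{theorem}[Further initial states]\label{T3}
{\rm(a)} Assume \eqref{gain} and fix $P$ and $\sigma_0>0$. There is $\varepsilon_0>0$, independent of $\sigma\in(0,\sigma_0]$, with the following property. Consider a classical closed-loop solution that satisfies {\rm(W)}, {\rm(C)} and, for some $\gamma\in\Gamma$ with $d_\gamma>0$,
\[
V_\gamma(\Phi(0))\big(1+\|h_x[0]\|_2^2\big)<\min(1,\varepsilon_0d_\gamma^4).
\]
Then $a<h<H_{\max}$ at all times, and \eqref{est2} holds for some $\gamma^\infty\in\Gamma$.

{\rm(b)} Let $\kappa=0$ and let both angles equal $\pi/2$. For all $\delta,r_1>0$ and $r_0\in[0,R^\delta)$ there are gains $\omega,k,q>0$ such that every classical closed-loop solution with $\delta E_0+W\le r_0$ and $|\xi|+|w|\le r_1$ at $t=0$ satisfies $0<h<H_{\max}$ at all times, and \eqref{est2} with $\gamma=\gamma^\infty=0$.

In both parts $M,\lambda$ are independent of the solution but may depend on $\sigma$.
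\end{theorem}

\noindent\textbf{Remarks on Theorems \ref{T1}--\ref{T3}.}

\noindent 1) Neither \eqref{fb} nor \eqref{gain} involves $\sigma$, $g$, $\kappa$, $\Gamma$ or $\beta$.

\noindent 2) If $\Gamma$ is a point, then $\gamma^\infty=\gamma$ and \eqref{est2} is ordinary exponential stability. Under hysteresis the final meniscus cannot be prescribed, since every $\Phi^\gamma$ with $\gamma\in\Gamma$ and $h^\gamma>0$ is a rest point. The final position of the tank is exact in all cases.

\noindent 3) The law of \cite{KVK} is $f=-\omega\big((\delta+1)\mathcal M+\mu(h(t,L)-h(t,0))-qz\big)$. Under it, the liquid rests at a positive meniscus $h^\gamma$ with the tank at $\xi=\mu(h^\gamma(L)-h^\gamma(0))/(qk)$. By Lemma \ref{L1} this error is nonzero whenever $\gamma_1\ne\gamma_2$. Under hysteresis it varies with $\gamma\in\Gamma$, so no constant offset removes it.

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{L1}]
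For $u=s(h^\gamma_x)$ the problem reads
\[
\sigma u''=g\,s^{-1}(u),\qquad u(0)=-\gamma_1,\quad u(L)=\gamma_2,
\]
and $h^\gamma$ is recovered from $u$ and the mass. The constants $\pm\max_i|\gamma_i|$ are upper and lower solutions, so there is a solution between them. The difference $e$ of two solutions satisfies $\sigma e''=p(x)e$ with $p>0$. The maximum principle gives uniqueness and strictly monotone dependence on the boundary values. Together with the symmetry $x\mapsto L-x$, this proves the claims about $h^\gamma(L)-h^\gamma(0)=\int s^{-1}(u)$. The linearized Dirichlet problem has the same form and is invertible, so the implicit function theorem gives smooth dependence on $\gamma$.

Integration by parts gives \eqref{eq}. Differentiating \eqref{eq}, we find that $\chi_i=\partial h^\gamma/\partial\gamma_i$ has mean zero and satisfies
\[
\int\big(g\chi_i\chi+\sigma s'(h^\gamma_x)(\chi_i)_x\chi_x\big)=\sigma b_i(\chi)
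\]
for all $\chi\in H^1$ of mean zero. Thus $\sigma A$ is a Gram matrix of $\chi_1,\chi_2$. These are linearly independent, because $b_1,b_2$ are independent on functions of mean zero.
\end{proof}

Two consequences of \eqref{eq} are
\begin{gather}
\Pi_\gamma(h)=\frac g2\|\eta\|_2^2+\sigma\int\Big(\sqrt{1+h_x^2}-\sqrt{1+(h^\gamma_x)^2}-s(h^\gamma_x)\eta_x\Big),\label{breg}\\
\nabla_\gamma\Pi_\gamma(h)=-\sigma b(\eta).\label{grad}
\end{gather}

\begin{proof}[Proof of Proposition \ref{P1}]
Let $\gamma\in\Gamma$ be arbitrary, and put $n=\sqrt{1+h_x^2}$ and $n_*=\sqrt{1+(h_x^\gamma)^2}$. Since $(nn_*)^2-(1+h_xh^\gamma_x)^2=\eta_x^2$, the integrand in \eqref{breg} equals
\[
\frac{\eta_x^2}{n_*(nn_*+1+h_xh^\gamma_x)}\ge\frac{\eta_x^2}{2nn_*^2}\ge\frac{\eta_x^2}{2\Lambda^2(\Lambda+|\eta_x|)}.
\]
It is at most $\min(\eta_x^2/2,2|\eta_x|)$, because $|s|\le1$ and $s'\le1$. Hence
\begin{equation}\label{Pi}
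\frac\sigma{4\Lambda^3}\int\langle\eta_x\rangle\le\Pi_\gamma(h)-\frac g2\|\eta\|_2^2\le2\sigma\int\langle\eta_x\rangle.
\end{equation}
As $\eta$ has mean zero, $\|\eta\|_\infty\le\|\eta_x\|_1$. The Cauchy--Schwarz inequality gives $\|\eta_x\|_1^2\le(\Lambda L+\|\eta_x\|_1)\int\eta_x^2/(\Lambda+|\eta_x|)$. Therefore
\begin{equation}\label{sup}
\Pi_\gamma(h)\ge\frac{\sigma\|\eta\|_\infty^2}{2\Lambda^2(\Lambda L+\|\eta\|_\infty)}.
\end{equation}
Every competitor for $R_\gamma(a)$ has $\|\eta\|_\infty\ge d_\gamma$, which gives the first bound. By \eqref{Pi}, $X_\gamma(a)$ contains all states for which $|\xi|+|w|+\|v\|_2+\|\eta_x\|_1$ is small, and these form an unbounded neighborhood of $\Phi^\gamma$. For $\gamma=0$, the density $\frac g2\eta^2+\sigma(\sqrt{1+\eta_x^2}-1)$ is at least $\sigma|\eta_x|$ where $|\eta|\ge\sqrt{2\sigma/g}$. This gives the last bound.
\end{proof}

Five more lemmas prepare the proofs of the theorems. We assume \eqref{gain}, fix $r>0$ and put
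\begin{gather*}
\mathcal O=\Big\{\Phi\in S:a\le h\le H_{\max},\ \int hv^2\le2r\Big\},\qquad \mathcal A=\{x:|\varphi(x)|>K\},\\
D=\|v_x\|_2^2+\xi^2+w^2,\qquad \mathcal D=D+\sigma\dist(c,\Gamma)^2.
\end{gather*}
The letter $C$ denotes positive constants that depend only on the data of the model, the gains, $a$, $r$ and $P$. They are independent of the state and of $\gamma\in\Gamma$. The proofs show that, except in \eqref{equiv}, the constants of Lemmas \ref{L2}--\ref{L5} are also uniform for $\sigma\in(0,\sigma_0]$.

\begin{lemma}\label{L2}
For $\Phi\in\mathcal O$ and $\gamma\in\Gamma$,
\begin{gather}
|\psi|\le|v|+\frac\mu a|\eta_x|,\quad |\eta_x|\le C(1+|v|+|\psi|),\quad |\mathcal A|\le C\|v\|_2^2+\int\langle\eta_x\rangle,\label{point}\\
\|\eta\|_\infty^2\le C\min(1,\Pi_\gamma),\qquad C^{-1}N_\gamma^2\le V_\gamma+J\le CN_\gamma^2.\label{equiv}
\end{gather}
\end{lemma}

\begin{proof}
The first inequality follows from $\mu|h^\gamma_x|/h\le K$, and the second from $|\varphi-\psi|\le K$. If $|v|\le\mu/a$ and $|\eta_x|\le1$ at a point, then $|\varphi|\le K$ there. Chebyshev's inequality now bounds $|\mathcal A|$.

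Since $\eta$ is uniformly bounded on $\mathcal O$, \eqref{sup} gives the bound for $\|\eta\|_\infty$. The second inequality in \eqref{point} shows that at each point either $|\eta_x|\le2C$ or $|\eta_x|\le2C(|v|+|\psi|)$. Thus $\eta_x^2\le C(\langle\eta_x\rangle+v^2+\psi^2)$. Finally $C^{-1}\rho_0\le\rho\le C\rho_0$ on $\mathcal O$. These facts and \eqref{Pi} give \eqref{equiv}.
\end{proof}

\begin{lemma}\label{L3}
There is $\alpha\in(0,\beta]$ such that, for $\Phi\in S$ with $h\ge a$ and $v\in H^1_0$,
\begin{equation}\label{diss}
-\mu\int hv_x^2+f\mathcal M+qk^2\xi w+qz(kw-f)\le-\alpha D.
\end{equation}
Consequently, a weak solution satisfies $\dot V_\gamma\le-\alpha\mathcal D$ on $\mathcal T$, for all $\gamma\in\Gamma$, as long as $h\ge a$.
\end{lemma}

\begin{proof}
We have $\mathcal M=-\int(y-m/2)v_x$ and $\int(y-m/2)^2h^{-1}\le a^{-2}\int(y-m/2)^2y_x=m^3/(12a^2)$. Hence
\begin{equation}\label{M}
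\theta_0\mathcal M^2\le\mu\int hv_x^2,\qquad\theta_0=12\mu a^2/m^3.
\end{equation}
The left side of \eqref{diss} equals $-\mu\int hv_x^2-\omega(\mathcal M-qz)^2+qkz^2-qk^3\xi^2$. By \eqref{gain} there is $\theta\in(0,\theta_0)$ with $k<q\theta\omega/(\theta+\omega)$. Since $\theta\mathcal M^2+\omega(\mathcal M-qz)^2\ge q^2z^2\theta\omega/(\theta+\omega)$, the left side is at most
\[
-\Big(1-\frac\theta{\theta_0}\Big)\mu a\|v_x\|_2^2-q\Big(\frac{q\theta\omega}{\theta+\omega}-k\Big)z^2-qk^3\xi^2 .
\]
This proves \eqref{diss}. The last claim follows from \eqref{en}, because $qk^2\xi w+qz(kw-f)$ is the derivative of $V_\gamma-E_\gamma$.
\end{proof}

The next lemma estimates the production of $J$. The parameter $\tau$ is needed only for Theorem \ref{T2}.

\begin{lemma}\label{L4}
Let $\tau\in[0,1]$ and $s_\tau(p)=s(p)+\tau p$. For $\Phi\in\mathcal O$ with $h\in H^2$ and $v\in H^1_0$, the quantity
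\[
\mathcal G_\tau=\int\rho\psi\,(hf-\kappa v-ghh_x)-\sigma\int s_\tau(h_x)_x(\rho h\psi)_x
\]
satisfies
\[
\mathcal G_\tau\le-\frac{ga}\mu J-\frac{\sigma\mu}2\int_{\mathcal A}\rho s'(h_x)h_{xx}^2+C(D+\Pi_*)+C\tau(1+D)\|h_x\|_2^2 .
\]
\end{lemma}

\begin{proof}
Since $\|v\|_2\le C$ and $\|v\|_\infty^2\le2\|v\|_2\|v_x\|_2$, the growth condition on $\kappa$ gives
\begin{equation}\label{fr}
\|\kappa v\|_2+\|v\|_\infty+|f|\le C\sqrt D.
\end{equation}
Using $h_x=h(\varphi-v)/\mu$ and $\psi\varphi\ge\psi^2$, we bound the first integral by
\[
-\frac{2ga}\mu J+C\sqrt{JD}\le-\frac{ga}\mu J+CD.
\]
Outside $\mathcal A$ we have $(\rho h\psi)_x=0$ a.e. On $\mathcal A$ we have $h\psi=hv+\mu h_x-Kh\sgn\varphi$, so
\[
(\rho h\psi)_x=\mu\rho h_{xx}+G,\qquad G=\rho\big(hv_x+vh_x-Kh_x\sgn\varphi\big)+\rho_xh\psi .
\]
As $\rho_x^2\le C\rho$, we get $G^2/\rho\le C\big(v_x^2+(1+h_x^2)(1+v^2)\big)$. By Young's inequality, on $\mathcal A$,
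\[
-s_\tau'(h_x)h_{xx}(\mu\rho h_{xx}+G)\le-\frac\mu2\rho s'(h_x)h_{xx}^2+\frac{s_\tau'(h_x)G^2}{2\mu\rho}.
\]
Because $s'(p)(1+p^2)\le1$, the last term is at most $C\big(v_x^2+1+v^2+\tau h_x^2(1+v^2)\big)$. Integrate over $\mathcal A$ and multiply by $\sigma$. By \eqref{point} and \eqref{Pi}, $\sigma|\mathcal A|\le C(D+\Pi_\gamma)$ for every $\gamma\in\Gamma$, and the claim follows.
\end{proof}

\begin{lemma}\label{L5}
A classical closed-loop solution that satisfies {\rm(W)} is a weak solution with $\mathcal T=\R_+$. There are constants $\nu_0,C_*>0$ such that, as long as it stays in $\mathcal O$,
\begin{equation}\label{key}
\frac d{dt}(V_\gamma+\nu J)\le-\frac\alpha2\mathcal D-\nu\frac{ga}\mu J+C_*\nu\Pi_*\quad\text{on }\mathcal T
\end{equation}
for all $\gamma\in\Gamma$ and $\nu\in(0,\nu_0]$.
\end{lemma}

\begin{proof}
The function $\Sigma=h\,s(h_x)_x+(1+h_x^2)^{-1/2}$ satisfies $\Sigma_x=h\,s(h_x)_{xx}$. By \eqref{mom}, $(\sigma\Sigma+\mu hv_x)_x$ extends continuously to $(0,\infty)\times[0,L]$. Hence so do $\Sigma$ and $h_{xx}$. The integrations by parts below may therefore be done on interior intervals and passed to the limit.

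Multiplying \eqref{mom} by $\zeta/h$ gives \eqref{weak}. Multiplying it by $v$ gives
\[
\frac d{dt}\frac12\int hv^2=-\mu\int hv_x^2-\int\kappa v^2+f\mathcal M-\int\big(gh-\sigma s(h_x)_x\big)h_t .
\]
Also $\frac d{dt}\Pi_\gamma=\int(gh-\sigma s(h_x)_x)h_t+\sigma(c-\gamma)\cdot b(h_t)$. Therefore
\begin{equation}\label{enid}
\dot E_\gamma=-\mu\int hv_x^2-\int\kappa v^2+f\mathcal M-\sigma(\gamma-c)\cdot b(h_t).
\end{equation}
With (W) and the continuity of $E_\gamma$ at $t=0$, this gives \eqref{en} and $v\in L^2_{loc}(\R_+;H^1_0)$.

Adding $\mu$ times the $x$-derivative of the mass equation to \eqref{mom} yields
\[
h(\varphi_t+v\varphi_x)=\sigma h\,s(h_x)_{xx}-ghh_x-\kappa v+hf .
\]
Since $y_t=-hv$, we have $\rho_t+v\rho_x=0$. Multiply by $\rho\psi$, which vanishes at the walls, and integrate. This gives $\dot J=\mathcal G_0$. Lemmas \ref{L3} and \ref{L4} now give \eqref{key} for small $\nu_0$.
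\end{proof}

\begin{lemma}\label{L6}
Given $\nu_0,C_*>0$, there are $M,\lambda>0$ with the following property. For every weak solution with values in $\mathcal O$ that satisfies \eqref{key}, and every $\gamma^0\in\Gamma$, there is $\gamma^\infty\in\Gamma$ such that
\[
N_{\gamma^\infty}(\Phi(t))\le Me^{-\lambda t}N_{\gamma^0}(\Phi(0))\quad\text{for all }t\in\mathcal T.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a moving reference meniscus.} Let $\varepsilon\in(0,1)$, with $\nu:=\varepsilon^{3/2}\le\nu_0$, be chosen in Step 3. Until then the constants $C$ are independent of $\varepsilon$. Define
\[
\dot\gamma=\varepsilon u,\qquad u=\hat c-\gamma,\qquad\gamma(0)=\gamma^0 .
\]
Since $\Gamma$ is convex, $\gamma(t)\in\Gamma$, and so $|u|\le C$. From now on $\eta$, $\Pi$, $V$, $N$, $A$ and $\chi_i=\partial h^\gamma/\partial\gamma_i$ are evaluated at $\gamma(t)$.

Partition a time interval by points of $\mathcal T$. On each piece apply \eqref{key} with $\gamma$ frozen at the left endpoint, and then update $\gamma$ at the right endpoint using \eqref{grad}. The function $t\mapsto b(h[t])$ is continuous, so letting the mesh tend to zero gives, on $\mathcal T$,
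\begin{equation}\label{s1}
\frac d{dt}(V+\nu J)\le-\frac\alpha2\mathcal D-\nu\frac{ga}\mu J+C_*\nu\Pi-\varepsilon\sigma u\cdot b(\eta).
\end{equation}

\emph{Step 2: two correctors.} By \eqref{weak} and \eqref{fr}, $v_t\in L^2_{loc}(\R_+;\mathcal Z^*)$. Mollification in time extends \eqref{weak} to $\zeta\in L^\infty_{loc}(\R_+;\mathcal Z)$ with $\zeta_t\in L^2_{loc}(\R_+;L^2)$. For such $\zeta$ the function $\int v\zeta$ is locally absolutely continuous, and subtracting \eqref{eq} gives
\begin{gather}
\frac d{dt}\int v\zeta=\int v\zeta_t+B(\zeta_x)-\sigma u\cdot b(\zeta_x)+\mathcal R_1(\zeta),\label{vir}\\
B(\chi):=\int\Big(g\eta\chi+\sigma\big(s(h_x)-s(h^\gamma_x)\big)\chi_x\Big),\nonumber
\end{gather}
where $\mathcal R_1(\zeta)=\mathcal R(\zeta)-\sigma(c-\hat c)\cdot b(\zeta_x)$. We have $|\zeta|\le C\sqrt{\rho_0}\,\|\zeta_x\|_\infty$ and $\int\rho_0h_x^2\le C(1+N^2)$. With \eqref{fr} this gives
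\begin{equation}\label{rem}
|\mathcal R_1(\zeta)|\le C\|\zeta_x\|_\infty(1+N)\sqrt{\mathcal D}.
\end{equation}
Define
\[
Y=\int_0^x\eta,\quad Z_i=\int_0^x\chi_i,\quad I=-\int vY,\quad \ell_i=\int vZ_i,\quad Q=\frac{\ell\cdot A^{-1}\ell}{2\sigma}.
\]

First take $\zeta=Y$ in \eqref{vir}. Here $Y_t=-hv-\varepsilon u\cdot Z$. Convexity and \eqref{breg} give $B(\eta)\ge\Pi$. Since $\|\eta\|_\infty\le C\min(1,N)$, \eqref{rem} gives $|\mathcal R_1(Y)|\le CN\sqrt{\mathcal D}$. Hence
\begin{equation}\label{s2}
\dot I\le-\Pi+\sigma u\cdot b(\eta)+\varepsilon u\cdot\ell+C\big(\mathcal D+N\sqrt{\mathcal D}\big).
\end{equation}

Next take $\zeta=Z_i$. From $|s(h_x)-s(h^\gamma_x)|^2\le2\langle\eta_x\rangle$ we get $|B(\chi_i)|\le CN$. By Lemma \ref{L1} and compactness of $\Gamma$, the quantities $Z_i$, $A^{-1}$ and their time derivatives are bounded. Thus
\[
|\dot\ell+\sigma Au|\le C\big(N+(1+N)\sqrt{\mathcal D}\big).
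\]
Since $A$ is symmetric and $|\ell|\le C\|v\|_2\le C\min(1,\sqrt{\mathcal D})$, it follows that
\begin{equation}\label{s3}
\dot Q\le-u\cdot\ell+C\big(\mathcal D+N\sqrt{\mathcal D}\big).
\end{equation}

\emph{Step 3: decay.} Let $U=V+\varepsilon^{3/2}J+\varepsilon I+\varepsilon^2Q$. When \eqref{s1}, \eqref{s2} and \eqref{s3} are combined, all terms containing $u$ cancel. On $\mathcal T$ we obtain
\[
\dot U\le-\Big(\frac\alpha2-C\varepsilon\Big)\mathcal D-\big(\varepsilon-C_*\varepsilon^{3/2}\big)\Pi-\varepsilon^{3/2}\frac{ga}\mu J+C\varepsilon N\sqrt{\mathcal D}.
\]
The last term is at most $\frac\alpha4\mathcal D+C\varepsilon^2N^2$, and $N^2\le C(\mathcal D+\Pi+J)$ by \eqref{equiv}. So $\dot U\le-C^{-1}\varepsilon^{3/2}N^2$ for small $\varepsilon$. Moreover $|I|+Q\le CV$, so for small $\varepsilon$ the functional $U$ lies between $\frac12V+\nu J$ and $2V+\nu J$.

Fix such an $\varepsilon$. Then $U$ is equivalent to $N^2$, and $\dot U\le-2\lambda U$ on $\mathcal T$ for some $\lambda>0$. In particular $U$ is nonincreasing on $\mathcal T$, whence $(1+2\lambda(t_2-t_1))U(t_2)\le U(t_1)$. Iterating over fine partitions gives
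\[
N(t)^2\le Ce^{-2\lambda t}N(0)^2,\qquad t\in\mathcal T.
\]

\emph{Step 4: the limit meniscus.} Let $t<t'$ be in $\mathcal T$. Lemma \ref{L3}, applied with the fixed parameter $\gamma(t)$, gives $V_{\gamma(t)}(\Phi(t'))\le V_{\gamma(t)}(\Phi(t))$. The slopes of the menisci are bounded by $\Lambda$, so by \eqref{Pi},
\begin{align*}
\|h^{\gamma(t)}-h^{\gamma(t')}\|_{H^1}^2&\le C\int\big\langle h_x^{\gamma(t)}-h_x^{\gamma(t')}\big\rangle\\
&\le C\big(\Pi_{\gamma(t)}(h[t'])+\Pi_{\gamma(t')}(h[t'])\big)\le Ce^{-2\lambda t}N(0)^2 .
\end{align*}
Let $t'\to\infty$ along a fixed sequence on which $\gamma(t')$ converges, and call the limit $\gamma^\infty$. The claim follows from $N_{\gamma^\infty}(\Phi(t))^2\le CN(t)^2+C\|h^{\gamma(t)}-h^{\gamma^\infty}\|_{H^1}^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $r>\sup_{\gamma\in\Gamma}R_\gamma(a)$. The supremum is finite, as one sees by evaluating $\Pi_\gamma$ at one fixed competitor. Suppose that $h$ first reaches $a$ or $H_{\max}$ at a time $t_*$. Lemmas \ref{L3} and \ref{L5} give
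\[
\Pi_\gamma(h[t_*])\le V_\gamma(\Phi(t_*))\le V_\gamma(\Phi(0))<R_\gamma(a),
\]
which contradicts the definition of $R_\gamma(a)$. So $V_\gamma$ is nonincreasing for all time and $\Phi(t)\in X_\gamma(a)\subset\mathcal O$. Lemmas \ref{L5} and \ref{L6} give \eqref{est1} in the general case and \eqref{est2} in the confined case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Write $\gamma^0$ for the given parameter and $R=R_{\gamma^0}(a)$. We use the confined case with $P=\Lambda$, and $r$ as above. The solution is built by an implicit Euler scheme with step $\tau\in(0,1]$. A tilde on $\Pi_\gamma$, $E_\gamma$ or $V_\gamma$ means that $\frac{\sigma\tau}2\|h_x\|_2^2$ is added. Let $\tau$ be so small that $\tilde V_{\gamma^0}(\Phi_0)<R$.

\emph{Step 1: one time step.} Let $\Phi^-\in S$ satisfy $\tilde V_{\gamma^0}(\Phi^-)<R$, and write $\partial F=(F-F^-)/\tau$. The set $\Omega=\{h\in H^1_m:\tilde\Pi_{\gamma^0}(h)<R\}$ is open and bounded in $H^1_m$, and $a\le h\le H_{\max}$ on $\overline\Omega$. For $h\in\overline\Omega$, the equations
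\begin{equation}\label{sch}
\partial h+(hv)_x=0,\qquad\partial\xi=w,\qquad\partial w=-f
\end{equation}
and \eqref{fb} determine $v\in H^1_0$ and $\xi,w,f$ uniquely. They imply
\begin{equation}\label{prod}
\partial(hu)+(hvu)_x=h^-\partial u+hvu_x
\end{equation}
for $u\in H^1$ and $u^-\in L^2$. Let $F$ be convex with Lipschitz derivative. Applying \eqref{prod} to $u$ and to $F(u)$, and using $F'(u)\partial u\ge\partial F(u)$, we get
\begin{equation}\label{conv}
\int\big(\partial(hu)+(hvu)_x\big)F'(u)\ge\partial\int hF(u).
\end{equation}

For $\chi\in L^2$ of mean zero and $\zeta=\int_0^x\chi$, put
\[
\mathcal F(h)\chi=-\int\big(\partial(hv)+(hv^2)_x+\kappa v-hf\big)\frac\zeta h-\mu\int hv_x\Big(\frac\zeta h\Big)_x .
\]
The map $\mathcal F$ is continuous and bounded from $\overline\Omega$ to the dual of mean-zero $L^2$. It is therefore compact into the dual of mean-zero $H^1$. For $\iota\in[0,1]$ and $\bar h\in\overline\Omega$, let $T_\iota(\bar h)$ be the minimizer over $h\in H^1_m$ of
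\[
\mathcal P_0(h)+\frac{\sigma\tau}2\|h_x\|_2^2+\sigma\max_{\gamma\in\Gamma}\gamma\cdot b(h^--h)+\iota\mathcal F(\bar h)(h-h^-).
\]
By strong convexity the minimizer is a Lipschitz function of $\iota\mathcal F(\bar h)$ in that dual norm. So $T_\iota$ is a compact homotopy. The optimality condition provides $c\in\Gamma$ with $(\gamma-c)\cdot b(h-h^-)\ge0$ for all $\gamma\in\Gamma$, and
\begin{equation}\label{EL}
\int\big(gh\chi+\sigma s_\tau(h_x)\chi_x\big)-\sigma c\cdot b(\chi)+\iota\mathcal F(\bar h)\chi=0
\end{equation}
for all $\chi\in H^1$ of mean zero.

Take $\chi=h-h^-$. By convexity, for every $\gamma\in\Gamma$,
\[
\tilde\Pi_\gamma(h)-\tilde\Pi_\gamma(h^-)+\iota\mathcal F(\bar h)(h-h^-)\le0.
\]
In particular the constant map $T_0$ takes its value in $\Omega$. At a fixed point $h=\bar h$ we have $\zeta/h=-\tau v$ for this $\chi$. Using \eqref{conv}, then \eqref{diss} and the convexity of $V_\gamma-E_\gamma$, we find
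\begin{align*}
\tau^{-1}\mathcal F(h)(h-h^-)&\ge\partial\Big(\frac12\int hv^2\Big)+\mu\int hv_x^2+\int\kappa v^2-f\mathcal M\\
&\ge\partial(V_\gamma-\Pi_\gamma)+\alpha D.
\end{align*}
As $V_\gamma-\Pi_\gamma\ge0$, every fixed point satisfies $\tilde\Pi_{\gamma^0}(h)\le\tilde V_{\gamma^0}(\Phi^-)<R$. None lies on the boundary of $\Omega$, so the Leray--Schauder degree gives a fixed point of $T_1$. For all $\gamma\in\Gamma$ it satisfies
\begin{equation}\label{den}
\partial\tilde E_\gamma\le-\mu\int hv_x^2-\int\kappa v^2+f\mathcal M,\qquad\partial\tilde V_\gamma\le-\alpha D.
\end{equation}
Hence the step can be repeated indefinitely, and all iterates lie in $\mathcal O$.

\emph{Step 2: the discrete entropy inequality.} By \eqref{EL}, $s_\tau(h_x)\in H^1$ and $(-s_\tau(h_x(0)),s_\tau(h_x(L)))=c$. So $h\in H^2$. Since $|s|\le|s_\tau|$, we have $|h_x|\le\Lambda$ at the walls, and thus $\psi\in H^1_0$. Integrating \eqref{EL} by parts and using density gives
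\[
\int\big(gh-\sigma s_\tau(h_x)_x\big)\chi+\mathcal F(h)\chi=0
\]
for all $\chi\in L^2$ of mean zero. Take $\chi=(h\psi)_x$ and use the $x$-derivative of the first equation in \eqref{sch}. The result is $\int(\partial(h\varphi)+(hv\varphi)_x)\psi=\mathcal G_\tau$, so $\partial J\le\mathcal G_\tau$ by \eqref{conv}. Now $\tau\|h_x\|_2^2\le2r/\sigma$, and $\|h_x\|_2^2\le C(1+J)$ by \eqref{point}. Lemma \ref{L4} gives
\begin{equation}\label{dJ}
\partial J+\frac{ga}\mu J+\frac{\sigma\mu}2\int_{\mathcal A}s'(h_x)h_{xx}^2\le C(D+\Pi_*)+C\tau(1+J).
\end{equation}

\emph{Step 3: uniform bounds.} Let $\Phi^\tau,c^\tau$ equal the $n$-th iterate on $((n-1)\tau,n\tau]$, with $\Phi^\tau=\Phi_0$ for $t\le0$. Fix $T>0$. By \eqref{den} and \eqref{dJ}, the following are bounded on $(0,T)$, uniformly for small $\tau$: $h^\tau$ in $L^\infty H^1$, $v^\tau$ in $L^\infty L^2\cap L^2H^1_0$, and $\int_{\mathcal A}s'(h^\tau_x)(h^\tau_{xx})^2$ in $L^1$.

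For an iterate put $p_1=H_{\max}(K+\|v\|_\infty)/\mu\ge P+2$. The set $\{|h_x|>p_1\}$ lies in $\mathcal A$ and avoids the walls. On it, $|h_x|^{-1/2}\le C|h_x|\sqrt{s'(h_x)}$. Integrating the derivative of $|h_x|^{1/2}$ over this set gives
\[
\|h_x\|_\infty^{1/2}\le p_1^{1/2}+C\|h_x\|_2\Big(\int_{\mathcal A}s'(h_x)h_{xx}^2\Big)^{1/2}.
\]
So $h^\tau_x$ is bounded in $L^1L^\infty\cap L^\infty L^2$, and hence in $L^3((0,T)\times(0,L))$.

By \eqref{prod}, equation \eqref{EL} with $\chi=\zeta_x$, $\zeta\in\mathcal Z$, reads
\begin{multline}\label{dweak}
\int(\partial v)\zeta=\int\big(gh\zeta_x+\sigma s_\tau(h_x)\zeta_{xx}\big)-\sigma c\cdot b(\zeta_x)\\
+\mathcal R(\zeta)+\int(v-v^-)\frac{\partial h}h\zeta .
\end{multline}
By \eqref{sch} and \eqref{dweak}, $\partial h^\tau$ is bounded in $L^2L^2$ and $\partial v^\tau$ is bounded in $L^2\mathcal Z^*$.

\emph{Step 4: compactness.} The increments of $\Phi^\tau$ between times $t,t'\le T$ are $O((|t-t'|+\tau)^{1/2})$ in $\R^2\times L^2\times\mathcal Z^*$. The Arzel\`a--Ascoli argument, interpolation and a diagonal extraction give a sequence $\tau\to0$ and a weakly continuous $\Phi$ such that, for every $T$:
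\begin{itemize}
\item $\Phi^\tau(t)\rightharpoonup\Phi(t)$ for all $t$, and $h^\tau\to h$ uniformly on $[0,T]\times[0,L]$;
\item $v^\tau\to v$ strongly in $L^2L^2$ and weakly in $L^2H^1_0$;
\item $c^\tau\to c$ weakly-$*$ in $L^\infty$, with $c\in\Gamma$ a.e.\ because $\Gamma$ is closed and convex.
\end{itemize}
Equations \eqref{mass} pass to the limit, and $\Phi(0)=\Phi_0$.

To obtain strong convergence of the slopes, insert $\zeta(t)=\int_0^x(h^\tau[t]-h[t])$ in \eqref{dweak} and integrate over $(0,T)$. Here $\zeta_x\to0$ uniformly, and
\[
\frac{\zeta(t+\tau)-\zeta(t)}\tau=-(h^\tau v^\tau)[t+\tau]+\frac1\tau\int_t^{t+\tau}(hv)[t']\,dt'\to0\quad\text{in }L^2L^2 .
\]
Summation by parts shows that the left side tends to zero. On the right, every term except the one containing $s(h^\tau_x)\zeta_{xx}$ is $O(\tau+\sup|\zeta_x|)$. Since also $h^\tau_x\rightharpoonup h_x$, we conclude that
\[
\int_0^T\!\!\int\big(s(h^\tau_x)-s(h_x)\big)(h^\tau_x-h_x)\to0 .
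\]
As $s$ is strictly increasing, $h^\tau_x\to h_x$ a.e.\ along a subsequence. The $L^3$ bound makes the convergence strong in $L^2L^2$.

\emph{Step 5: the limit.} Along a further subsequence, $v^\tau\to v$ a.e., and $\Phi^\tau(t)\to\Phi(t)$ in the norm $\|\cdot\|_X$ for $t$ in a set $\mathcal T\ni0$ of full measure. The friction term converges a.e.\ and is bounded in $L^2L^2$ by \eqref{fr}. The last term of \eqref{dweak} disappears because $v^\tau-v^\tau(\cdot-\tau)\to0$ in $L^2L^2$. Each remaining term has at most one factor that converges only weakly. This proves \eqref{weak}.

Sum \eqref{den}, and its combination with $\nu$ times \eqref{dJ}, between two times in $\mathcal T$. The endpoint values and the integrals of $f\mathcal M$, $J$ and $\Pi_*$ converge, and the dissipation terms are lower semicontinuous. This gives \eqref{en} and \eqref{key}, with $\nu_0,C_*$ independent of $\Phi_0$ and $\gamma^0$. By Lemmas \ref{L3} and \ref{L6}, the bound $V_{\gamma^0}(\Phi(t))\le V_{\gamma^0}(\Phi_0)$ and estimate \eqref{est2} hold for $t\in\mathcal T$. Weak continuity of $\Phi$ and weak lower semicontinuity extend both to all $t\ge0$.
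\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(a) Take $r=1$. Until Lemma \ref{L6} is invoked, all constants are uniform for $\sigma\le\sigma_0$. Since $\eta$ has a zero,
\[
\|\eta\|_\infty^4\le4\|\eta\|_2^2\|\eta_x\|_2^2\le8g^{-1}V_\gamma\|\eta_x\|_2^2 .
\]
For small $\varepsilon_0$ this gives $a<h[0]<H_{\max}$. As long as $a\le h\le H_{\max}$, we have $V_\gamma\le V_\gamma(\Phi(0))\le1$ and $\Phi\in\mathcal O$. By \eqref{key}, $F=V_\gamma+\nu_0J$ then satisfies $\dot F\le-(ga/\mu)F+C$, so $F\le F(0)+C$. With \eqref{point} we get $\|\eta_x[t]\|_2^2\le C(1+\|h_x[0]\|_2^2)$. Hence
\[
\|\eta[t]\|_\infty^4\le C\varepsilon_0d_\gamma^4<d_\gamma^4
\]
for small $\varepsilon_0$. Thus $h$ never reaches $a$ or $H_{\max}$, and Lemmas \ref{L5} and \ref{L6} give \eqref{est2}.

(b) Fix $r'\in(r_0,R^\delta)$. We use two facts from \cite{KVK}. By its Lemma 1 and Section 3.2, there is $a>0$, independent of the gains, such that $\delta E_0+W\le r'$ implies $a\le h<H_{\max}$. By its Lemma 2, classical solutions satisfy
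\begin{multline*}
\frac d{dt}(\delta E_0+W)\le-\delta\mu\int hv_x^2-\mu g\|h_x\|_2^2\\
+f\big((\delta+1)\mathcal M+\mu(h(t,L)-h(t,0))\big).
\end{multline*}
While $h\ge a$, inequality \eqref{M} and $|h(t,L)-h(t,0)|^2\le L\|h_x\|_2^2$ bound the right side by $C_1f^2$, where
\[
C_1=\frac{(\delta+1)^2}{4\delta\theta_0}+\frac{\mu L}{4g}.
\]
Take $q=1$. Choose $\omega$ with $2\omega C_1(r_0/\delta+r_1^2)<r'-r_0$. Then choose $k\le1$ such that \eqref{gain} holds with $\omega/2$ in place of $\omega$, and hence also with $\omega$.

While $h\ge a$, the proof of Lemma \ref{L3} gives $\dot V_0\le-\frac\omega2(\mathcal M-z)^2=-f^2/(2\omega)$. Since $V_0(\Phi(0))\le r_0/\delta+r_1^2$, it follows that
\[
\delta E_0+W\le r_0+2\omega C_1(r_0/\delta+r_1^2)<r'.
\]
By continuity this holds for all $t\ge0$. The solution therefore stays in $\mathcal O$ with $r=r'/\delta$, and Lemmas \ref{L5} and \ref{L6} give \eqref{est2}.
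\end{proof}

\section{Concluding Remarks}

Below the energy barrier, spill-free exponential stabilization of the viscous tank requires neither a right contact angle nor knowledge of the contact law. The dissipation inequality (W) and the gain condition \eqref{gain} suffice.

We have not proved uniqueness of weak solutions, existence for the dynamic laws (L3), or existence of classical solutions. Theorem \ref{T2} asserts decay for the weak solutions it constructs; for an arbitrary weak solution, Lemma \ref{L6} needs \eqref{key} as a hypothesis. It also remains open whether the unweighted estimate \eqref{est2} holds without (C), and whether the sup-norm of the velocity can be estimated.

\end{document}
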